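# How often must the scheduling change? Sharp switching counts for data-driven representations of shifted-affine LPV systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single noise-free record can represent the finite-horizon behavior of a *linear parameter-varying* (LPV) system with shifted-affine scheduling dependence. We ask how many times the scheduling signal has to change during that record. We consider systems in monic input-output form with $n_u$ inputs, $n_y$ outputs and $n_p$ freely assignable scheduling variables. For every such system, all trajectories reachable from rest can be represented with a number of changes bounded independently of the horizon and the system order. For a generic system, the least number that serves all horizons is $\lceil n_p(n_u+n_y)/(n_u+1)\rceil$. Over all systems with scheduling-independent feedthrough, its maximum is exactly $n_p\lfloor (n_y+1)^2/4\rfloor$. Under two controllability assumptions, the maximum drops to $n_pn_y$. An explicit step sequence then works with almost every input, and exceeds the minimal data length only by a term independent of the horizon.

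## I. Introduction

Willems' Fundamental Lemma [2] represents all finite trajectories of a controllable *linear time-invariant* (LTI) system by the Hankel matrix of one record with a *persistently exciting* (PE) input. The *generalized persistence of excitation* (GPE) condition [3] decides, after the experiment, whether a record has this property.

Verhoek, Markovsky, Haesaert and Tóth [1] extended the representation and the GPE condition to LPV systems with *shifted-affine* dependence (LPV-SA systems). Their representation predicts the response to any scheduling trajectory, however fast it varies. In their examples, the recorded scheduling changes at every sample. In practice, however, it is often a payload, an altitude or a temperature, and changing it is the expensive part of the experiment. This raises the question of *how many scheduling changes the data must contain*.

One might expect this number to grow with the horizon $L$. Measurements at $n_p+1$ fixed operating points fall short of the GPE rank by about $n_pn_yL$, and the scheduling trajectories to be predicted can contain $L-1$ changes. We show that a bounded number suffices, and we determine the bound.

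The rank condition of [1], like its recent multi-trajectory version [4], is a test on the collected data and gives no such count. Related questions have been studied in identification. Excitation conditions on the scheduling for parametric input-output models appear in [5]. Transitions between operating points are used to align the state bases of local models in [6], [7]. Exciting inputs for switched systems are built in [8] from all mode sequences up to a length set by the state dimension. Closest in spirit is [9], which shows that steps do not identify generic bilinear systems, whereas a family of pulses does. To our knowledge, the number of changes needed for a direct representation has not been determined. Our contributions are:

- **C1:** A fundamental lemma for piecewise-constant scheduling, which reduces the GPE condition to a condition on the states at the switching instants. Sufficiency needs a controllable LTI embedding, long plateaus and PE inputs. Necessity holds for large $L$.
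- **C2:** An experiment with $n_pn_y$ steps and nearly minimal length for *regular* systems (Definition 2). It works for almost every input, so it also gives a probability-one answer, for these systems, to the design problem left open in [1].
- **C3:** The exact number of changes needed to serve all horizons, for generic systems and for every regular system with scalar scheduling.
- **C4:** A bound for all systems in the class, concerning the trajectories reachable from rest. It is sharp when the feedthrough is scheduling independent.

Section II states the problem and Section III develops the tools. Section IV gives C1 and C2, and Section V gives C3 and C4. Examples and conclusions follow in Sections VI and VII. The longer proofs are in the appendices.

*Notation:* The delay operator is $d=\mathrm q^{-1}$, and $\mathbb K=\mathbb R(d)$. For $c\in\mathbb R^{n_p}$, we write $\hat c=\mathrm{col}(1,c)$. The columns of the Hankel matrix $\mathcal H_L(w)$ are the length-$L$ *windows* of $w$. An input is PE of order $M$ if $\mathcal H_M(u)$ has full row rank. Recorded signals carry a breve. *Generic* means outside a proper algebraic subset.

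## II. Problem formulation

### A. System class and data-driven representation

Let $n_u,n_y,n_p,\ell\ge1$. We consider the input-output form of [1],

$$y(k)+\sum_{i=1}^{\ell}a_i(p(k-i))\,y(k-i)=\sum_{i=0}^{\ell}b_i(p(k-i))\,u(k-i),\tag{1}$$

where $a_i,b_i$ are affine matrix functions. The scheduling $p(k)$ can be chosen freely in a set $\mathbb P\subseteq\mathbb R^{n_p}$ with nonempty interior. Minimality is not assumed. Put $w=\mathrm{col}(u,y)$, $n_w=n_u+n_y$ and $n_x=n_y\ell$. The behavior $\mathfrak B$ is the set of solutions $(w,p)$ on $\mathbb Z$.

With $a_0=I$, define the polynomial matrices

$$a(c)=\sum_i a_i(c)d^i,\qquad b(c)=\sum_i b_i(c)d^i,\qquad R(c)=[\,-b(c)\ \ a(c)\,]=R'(\hat c\otimes I),$$

where $R'=[R_0\ \cdots\ R_{n_p}]$ does not depend on $c$. In terms of the *lift* $w'=\hat p\otimes w$, equation (1) reads $R'w'=0$. The *LTI embedding* $\mathfrak B'$ consists of all solutions of this equation, whether or not they are lifts. All their components other than $y$ are free. The number of these components is

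$$m'=n_u+n_pn_w=(n_p+1)n_u+n_pn_y .$$

Given data $(\breve w,\breve p)\in\mathfrak B|_{[1,N]}$, the representation of [1] consists of the pairs $(w,p)_{[1,L]}$ for which

$$\begin{bmatrix}\mathcal H_L(\breve w)\\ \mathcal H_L(\breve p\otimes\breve w)-\mathcal P\,\mathcal H_L(\breve w)\end{bmatrix}g=\begin{bmatrix}\mathrm{vec}(w)\\0\end{bmatrix},\qquad \mathcal P=\mathrm{blkdiag}\big(p(k)\otimes I\big)_{k=1}^L,\tag{2}$$

has a solution $g$. Equivalently, the lift of $(w,p)$ lies in $\mathrm{image}\,\mathcal H_L(\breve w')$. We use the *LPV-GPE condition* of [1] in its subspace form,

$$\mathrm{image}\,\mathcal H_L(\breve w')=\mathfrak B'|_{[1,L]}.\tag{3}$$

Counting columns shows that (3) requires $N\ge(m'+1)L-1$.

### B. Problem statement

A *switch* is an instant $k$ with $p(k)\ne p(k-1)$.

Some systems never satisfy (3). For $y=u$, every lift obeys the extra law $p\otimes y=p\otimes u$, although (2) can still be exact. The following definition covers such systems too.

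**Definition 1.** A *run* is a trajectory in $\mathfrak B$ with $w=0$ in the far past, a finitely supported input and finitely many switches. Let $\mathcal S_L$ be the span of the length-$L$ windows of all lifted runs. Data recorded from rest are *complete* for $L$ if $\mathrm{image}\,\mathcal H_L(\breve w')=\mathcal S_L$. The *switching number* $\mathbf s(\mathfrak B)$ is the least $s$ such that, for every $L$, some complete data set has at most $s$ switches.

Thus data recorded from rest are complete exactly when (2) represents every length-$L$ trajectory reachable from rest, under arbitrary scheduling. We call the system *excitable* if $\mathcal S_L=\mathfrak B'|_{[1,L]}$ for all $L$. For an excitable system, completeness is the same as (3), and (3) holds if and only if (2) represents all of $\mathfrak B|_{[1,L]}$.

**Problem 1.** Decide when piecewise-constant scheduling yields (3), and design such an experiment.

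**Problem 2.** Determine the generic and the largest value of $\mathbf s(\mathfrak B)$.

## III. Properties of piecewise-constant experiments

### A. Sequences and annihilators

We identify a sequence that vanishes in the far past with the Laurent series $\sum_k w(k)d^k$. The lift of a run is rational, so it lies in

$$\mathcal V=\ker_{\mathbb K}R'\subseteq\mathfrak B',\qquad \dim_{\mathbb K}\mathcal V=m'.$$

A linear functional on length-$L$ windows is a polynomial row $\Xi$ of degree less than $L$. Its value on the window ending at $k$ is $(\Xi w')(k)$. We write $\Xi(c)=\Xi(\hat c\otimes I)$.

The embedding $\mathfrak B'$ is *controllable* if $R'$ has full row rank at every $d=\lambda\in\mathbb C$. At $\lambda=0$ this is automatic.

**Lemma 1.** *If $\mathfrak B'$ is controllable, then every polynomial row with $\Xi\mathcal V=0$ annihilates $\mathfrak B'$.*

*Proof.* We have $\Xi=\eta R'$ with $\eta$ rational. Since $R'$ has a polynomial right inverse, $\eta$ is polynomial. ∎

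### B. States, plateaus and jumps

Let $r_i=[-b_i\ \ a_i]$. We collect the $n_x$ state variables of the realization in [1], a shift-and-cut state in the sense of [11], in the polynomial vector

$$x_t=-\sum_{j=0}^{\ell-1}d^j\sum_{i=j+1}^{\ell}r_i(p(t+j-i))\,w(t+j-i).$$

Comparing coefficients gives

$$R(p(t))\,w(t)=x_t-d\,x_{t+1},\qquad x_t|_{d=0}=v(t):=y(t)-b_0(p(t))u(t).\tag{4}$$

The signal $v$ is the output without its feedthrough. Its value at $t$ depends only on samples before $t$.

Call $c$ *output controllable* if, with $p\equiv c$, the values of $v$ reachable from rest fill $\mathbb R^{n_y}$. For the frozen realization, this means $\mathrm{rank}[CB\ \cdots\ CA^{n_x-1}B]=n_y$. If one $c$ has this property, then a generic $c$ has it.

**Definition 2.** The system is *regular* if $\mathfrak B'$ is controllable and some $c$ is output controllable.

Controllability of one frozen realization suffices for regularity. Output controllability is then clear. Moreover, if $\theta R'=0$ at $d=\lambda\neq0$, then (4) gives $\theta x_t(\lambda)=0$ for all states reachable from rest, so $\theta=0$.

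Consider data with switches $t_1<\dots<t_s$, and put $t_0=1$, $t_{s+1}=N+1$. On the *plateau* $[t_i,t_{i+1}-1]$, the scheduling stays at a *level* $c_i$. Define the *frozen spaces* and the *jump vectors*

$$\mathcal F(c)=\hat c\otimes\ker_{\mathbb K}R(c),\qquad J(c,c';x)=\hat c'\otimes\begin{bmatrix}0\\a(c')^{-1}x\end{bmatrix}-\hat c\otimes\begin{bmatrix}0\\a(c)^{-1}x\end{bmatrix}.$$

Both lie in $\mathcal V$. The $n_u$ columns of $\hat c\otimes\mathrm{col}(I,a(c)^{-1}b(c))$ form a basis of $\mathcal F(c)$.

## IV. Data-driven representation from scheduling steps

### A. A fundamental lemma for piecewise-constant scheduling

A switch is seen by up to $L-1$ windows, so it can supply a rank proportional to $L$. Over $\mathbb K$, it supplies one vector. This leads to the condition

$$\sum_{i=0}^s\mathcal F(c_i)+\sum_{i=1}^s\mathbb K\,J(c_{i-1},c_i;x_{t_i})=\mathcal V,\tag{5}$$

in which $L$ does not appear.

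**Theorem 1.** *Consider data from (1) with $s$ switches and any initial condition. Let $M=L+n_x$.*

*i) Suppose that $\mathfrak B'$ is controllable, that every plateau has at least $M$ samples, and that each level has a plateau on which $\breve u$ is PE of order $M$. Then (5) implies (3).*

*ii) If $L>\ell\big((n_p+1)n_w+(s+1)n_y\big)$, then (3) implies (5), without any further assumption.*

*Proof.* See Appendix A. ∎

The frozen systems need not be controllable. The constant terms in (5) give a simple sufficient test.

**Corollary 1.** *Under the assumptions of Theorem 1.i, condition (3) holds if*

$$\mathrm{rank}\big[(c_1-c_0)\otimes\breve v(t_1)\ \ \cdots\ \ (c_s-c_{s-1})\otimes\breve v(t_s)\big]=n_pn_y.\tag{6}$$

*Proof.* Evaluate the vectors in (5) at $d=0$. The jump vectors become $(\hat c_i-\hat c_{i-1})\otimes\mathrm{col}(0,\breve v(t_i))$. They have rank $n_pn_y$, and their $\hat p\otimes u$ components vanish. By (6), the $\hat c_i$ span $\mathbb R^{n_p+1}$, so the $\hat p\otimes u$ components of the frozen bases have rank $(n_p+1)n_u$. The total rank is $m'$, which gives (5). ∎

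For strictly proper systems, $v=y$, and (6) involves only the outputs measured at the switching instants.

### B. Experiment design

Choose affinely independent, output controllable levels $c^0,\dots,c^{n_p}\in\mathbb P$. For a regular system, a generic choice will do. The *step experiment* is:

1. Start at $c^0$.
2. For $\nu=1,\dots,n_p$, make $n_y$ switches, alternating between $c^\nu$ and the level held at the start of this stage.
3. Hold the first plateau at each level for $(n_u+1)M$ samples, and every other plateau for $M$ samples.

**Theorem 2.** *Let the system be regular. For every $L$ and every initial condition, the step experiment satisfies (3) for almost every input. It has $n_pn_y$ switches and length $N=(m'+1)(L+n_x)$. For all sufficiently large $L$, no data with at most $n_p+1$ levels and fewer than $n_pn_y$ switches satisfy (3).*

*Proof.* See Appendix B. ∎

In particular, regular systems are excitable. The length exceeds the lower bound $(m'+1)L-1$, which holds for any scheduling, by an amount independent of $L$.

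## V. The switching number

### A. Regular systems

Visiting more than $n_p+1$ levels can save switches, because each new level brings its own frozen space.

**Theorem 3.** *For a regular system, $\mathbf s(\mathfrak B)$ is the least $s$ for which (5) holds with some $c_i\in\mathbb R^{n_p}$ and some vectors of $\mathbb K^{n_y}$ in place of the $x_{t_i}$. With this many switches, generic levels and plateaus of length $(n_u+1)M$, almost every input yields (3). Moreover:*

*i) Every regular system satisfies*

$$\left\lceil\frac{n_p(n_u+n_y)}{n_u+1}\right\rceil\le\mathbf s(\mathfrak B)\le n_pn_y .$$

*The upper bound is attained by the regular systems that do not depend on $p$.*

*ii) For all $n_u,n_y,n_p,\ell$, a system (1) with generic coefficients is regular and attains the lower bound.*

*iii) Let the system be regular with $n_p=1$, and let $\varepsilon_1,\dots,\varepsilon_{n_u}$ be the column minimal indices of the pencil $R_0+\lambda R_1$ over $\mathbb K$. Then*

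$$\mathbf s(\mathfrak B)=\min\Big\{s\ge1:\ s+\sum_{j=1}^{n_u}\min(s-1,\varepsilon_j)\ge n_y\Big\}.$$

*Proof.* See Appendix C. ∎

### B. Arbitrary systems

Without regularity, part of the behavior may appear only after several switches in quick succession. The switching number is nevertheless bounded in terms of $n_p$ and $n_y$ alone.

**Theorem 4.** *Every system (1) satisfies $\mathbf s(\mathfrak B)\le n_p\lfloor(n_y+2)^2/4\rfloor$. If $b_0$ does not depend on $p$, then*

$$\mathbf s(\mathfrak B)\le n_p\left\lfloor\frac{(n_y+1)^2}{4}\right\rfloor.\tag{7}$$

*For all $n_u,n_y,n_p$, equality in (7) holds for an excitable, strictly proper system with $\ell=2$.*

*Proof.* See Appendix D. ∎

The key to (7) is a growth estimate. Runs with $j$ switches either span all runs, or span at least $(n_p+1)n_u+2jn_p$ dimensions over $\mathbb K$. Unlike Theorems 2 and 3, Theorem 4 is an existence result, and its switching instants may depend on the system.

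## VI. Examples

**Example 1.** The mass-spring-damper system of [1] has $n_u=n_y=n_p=1$, $\ell=2$ and $b(c)=(T_{\rm s}^2/m)d^2$. It is regular, and every level is output controllable. Hence $\mathbf s(\mathfrak B)=1$.

For $L=40$, the record in [1] has 161 samples and a new stiffness at every sample. By Theorem 2, the stiffness may instead be held at one value for 84 samples and at another for 84 samples. By Corollary 1, it is enough that the input is PE of order 42 on both halves and that the position is nonzero at the step. These data represent the response to every stiffness trajectory of length 40. ◀

**Example 2.** Put $y_0=u_1$, and for $1\le i\le n_y$ let

$$y_i(k)=\begin{cases}y_{i-1}(k-1),&i\text{ odd},\\ p_1(k-1)\,y_{i-1}(k-1)-p_1(k-2)\,y_{i-2}(k-2),&i\text{ even}.\end{cases}\tag{8}$$

With $\Delta p(k)=p(k)-p(k-1)$, induction gives

$$y_{2j}(k)=u_1(k-2j)\prod_{i=1}^{j}\Delta p_1(k-2i+1).\tag{9}$$

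So $y_{2j}$ responds only to a burst of $j$ switches. This system attains (7). For $(n_u,n_y,n_p)=(3,9,2)$, it needs 50 switches, whereas a regular system needs at most 18 and a generic one needs 6. ◀

## VII. Conclusions

A direct representation of the trajectories of (1) reachable from rest needs only a bounded number of scheduling changes, whatever the horizon and the order. We found this number for generic systems, and its maximum both over regular systems and over all systems with constant feedthrough. For scheduling-dependent feedthrough, the maximum lies between the two bounds of Theorem 4, and we have not determined it exactly. All results concern exact data. How the number of switches affects conditioning, and hence sensitivity to noise, remains open.

## Appendix A. Proof of Theorem 1

Let $w_i=\sum_{k=t_i}^{t_{i+1}-1}\breve w(k)d^k$. The lifted data, extended by zero, equal $\sum_i\hat c_i\otimes w_i$. Summing (4) over a plateau gives

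$$R(c_i)w_i=d^{t_i}x_{t_i}-d^{t_{i+1}}x_{t_{i+1}}.\tag{10}$$

A row $\Xi$ annihilates the left side of (5) if and only if there are rows $\eta_0,\dots,\eta_s$ over $\mathbb K$ with

$$\Xi(c_i)=\eta_iR(c_i)\quad(0\le i\le s),\qquad(\eta_i-\eta_{i-1})x_{t_i}=0\quad(1\le i\le s).\tag{11}$$

*Item i.* Let $\Xi$ have degree less than $L$ and annihilate every data window. We prove (11). Then (5) and Lemma 1 show that $\Xi$ annihilates $\mathfrak B'$, which gives (3).

The first step is the elimination familiar from the LTI lemma [2], [10]. At a level $c$, write $\Xi(c)=[\xi_u\ \xi_y]$, $a=a(c)$, $b=b(c)$ and $\chi=\det a$. We have $\deg\chi\le n_x$ and $\deg\mathrm{adj}\,a\le n_x-\ell$. Furthermore,

$$\chi\,\Xi(c)-\xi_y\,\mathrm{adj}(a)R(c)=[\,\pi\ \ 0\,],\qquad\pi=\chi\xi_u+\xi_y\,\mathrm{adj}(a)\,b .$$

Both terms on the left annihilate every length-$M$ window of $\breve w$ inside a plateau at level $c$. Since $\deg\pi<M$, the PE assumption gives $\pi=0$. This proves the first part of (11), with $\eta=\xi_ya^{-1}$. Moreover, $\chi_i\eta_i$ is a polynomial of degree at most $M-1-\ell$, where $\chi_i=\det a(c_i)$.

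Since $\Xi$ annihilates the windows inside plateau $i$, we can write $\Xi(c_i)w_i=\alpha_i-\beta_i$. Here $\alpha_i$ is supported in $[t_i,t_i+L-2]$ and $\beta_i$ in $[t_{i+1},t_{i+1}+L-2]$. The windows that straddle $t_i$ give $\alpha_i=\beta_{i-1}$ for $1\le i\le s$. By (10),

$$\chi_i\big(\eta_id^{t_i}x_{t_i}-\alpha_i\big)=\chi_i\big(\eta_id^{t_{i+1}}x_{t_{i+1}}-\beta_i\big).$$

The left side is a polynomial of degree at most $t_i+M-2<t_{i+1}$. The right side is divisible by $d^{t_{i+1}}$. Hence both vanish, and

$$\eta_id^{t_i}x_{t_i}=\alpha_i=\beta_{i-1}=\eta_{i-1}d^{t_i}x_{t_i}.$$

This is the second part of (11).

*Item ii.* Suppose that (5) fails. The equations (11) are linear in the $\kappa=(n_p+1)n_w+(s+1)n_y$ entries of $(\Xi,\eta_0,\dots,\eta_s)$. Their coefficients are polynomials of degree at most $\ell$. By Cramer's rule, the solution space has a polynomial basis of degree at most $(\kappa-1)\ell$.

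Some basis element has $\Xi\mathcal V\neq0$. For this element, (10) and (11) telescope to

$$\sum_i\Xi(c_i)w_i=\eta_0\,d\,x_1-\eta_s\,d^{N+1}x_{N+1}.$$

This sequence vanishes for $\kappa\ell<k\le N$. If $L>\kappa\ell$, then $\Xi$ annihilates all data windows but not $\mathfrak B'|_{[1,L]}$. So (3) fails. ∎

## Appendix B. Proof of Theorem 2

There are $n_pn_y+1$ plateaus, of which $n_p+1$ have $n_uM$ extra samples. Hence $N=(m'+1)M$.

Each plateau has at least $n_x$ samples and an output controllable level. Whatever its initial state, its input can therefore give $v$ any value at the next switch. Let these values run through a basis of $\mathbb R^{n_y}$ in each stage. The steps within a stage agree up to sign, and the steps of the $n_p$ stages are linearly independent. Thus some input achieves (6).

On a plateau of length $(n_u+1)M$, some input is PE of order $M$: place a unit pulse in channel $j$ at sample $jM$, for each $j$.

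Each of these rank conditions is guaranteed by the nonvanishing of a nonzero polynomial in the input. They therefore hold together for almost every input, and Corollary 1 applies.

With at most $n_p+1$ levels, the left side of (5) has dimension at most $(n_p+1)n_u+s$. This is less than $m'$ if $s<n_pn_y$. Theorem 1.ii gives the last claim. ∎

## Appendix C. Proof of Theorem 3

### A. The characterization and Item i

Let $s^*$ be the least $s$ in the statement. The system is excitable, so Theorem 1.ii gives $\mathbf s(\mathfrak B)\ge s^*$.

Conversely, take a solution of (5) with $s=s^*$. Fix a nonzero $m'\times m'$ minor of the matrix of frozen bases and jump vectors. It is rational in the levels, so it stays nonzero for generic levels in $\mathbb P$. Such levels are also output controllable.

The minor is $\mathbb K$-affine in each $x_{t_i}$. Given the earlier inputs, the attainable values of $x_{t_i}$ form a translate of the reachable space at level $c_{i-1}$. That space contains $n_y$ states with linearly independent constant terms, so it spans $\mathbb K^{n_y}$. We can thus replace the vectors by attainable states, in order of time, while keeping the minor nonzero.

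Hence (5) holds for one input. The minor is polynomial in the input, so (5) holds for almost every input. The PE conditions hold almost everywhere as well, and Theorem 1.i gives (3). Therefore $\mathbf s(\mathfrak B)=s^*$.

The left side of (5) has dimension at most $(s+1)n_u+s$, which gives the lower bound in Item i. The upper bound follows from Theorem 2. If $R(c)=R_0$ for all $c$, then all frozen spaces lie in $\mathbb R^{n_p+1}\otimes\ker_{\mathbb K}R_0$. This space has codimension $n_pn_y$ in $\mathcal V$, so $n_pn_y$ jumps are needed.

### B. Item ii

At a fixed level, a suitable diagonal $a(c)$ gives a frozen state matrix with distinct eigenvalues. The frozen input matrix has blocks $b_i(c)-a_i(c)b_0(c)$ and can be chosen freely. So this realization is generically controllable, and generic systems are regular.

Let $s=\lceil n_pn_w/(n_u+1)\rceil$ and $\rho=n_pn_w-(s-1)(n_u+1)-1$. Then $0\le\rho\le n_u$. Fix $c_0,\dots,c_s$ such that any $n_p+1$ of the $\hat c_i$ are independent, and put $\mathbb X=\mathbb R^{n_p+1}\otimes\mathbb R^{n_w}$. We use an elementary case of matroid union:

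$(*)$ *If $0\le k_i\le n_w$ and $\sum_ik_i\ge\dim\mathbb X$, then there are subspaces $U_i$ of dimension $k_i$ with $\sum_i\hat c_i\otimes U_i=\mathbb X$.*

To see this, deal out the unit vectors of $\mathbb R^{n_w}$ cyclically, giving the next $k_i$ of them to index $i$. Every unit vector reaches at least $n_p+1$ different indices.

Now let $\mathcal U\subseteq\mathbb X$ be spanned by

$$\hat c_i\otimes f_{ij}\quad(0\le i\le s),\qquad\hat c_i\otimes g_i-\hat c_{i-1}\otimes g_i'\quad(1\le i\le s),$$

with $1\le j\le n_u$ for $i<s$ and $1\le j\le\rho$ for $i=s$. These are exactly $m'$ vectors. We claim that, for generic $f_{ij},g_i,g'_i\in\mathbb R^{n_w}$,

$$\mathcal U+\hat c_i\otimes\mathbb R^{n_w}=\mathbb X\qquad(0\le i\le s).\tag{12}$$

It suffices to find one choice for each $i$. Set $g_j=0$ for $j\le i$ and $g'_j=0$ for $j>i$. Index $i$ then carries all of $\mathbb R^{n_w}$. Every other index carries $n_u+1\le n_w$ free vectors, except that index $s$ carries $\rho+1$ if $s\ne i$. The total is at least $(n_p+1)n_w$, so $(*)$ applies.

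By (12) with $i=0$, the $n_pn_w$ generators other than the $\hat c_0\otimes f_{0j}$ are independent modulo $\hat c_0\otimes\mathbb R^{n_w}$. Hence $\dim\mathcal U=m'$ generically.

Let $R^\circ$ be a real matrix with $n_y$ rows and kernel $\mathcal U$. By (12), each $R^\circ(c_i)=R^\circ(\hat c_i\otimes I)$ has full row rank. After a change of basis in $\mathbb R^{n_w}$, the last $n_y$ columns of each $R^\circ(c_i)$ form an invertible matrix. Since $\ell\ge1$, some system (1) has $R'|_{d=1}=R^\circ$.

For this system, use $R^\circ(c_i)g_i=R^\circ(c_{i-1})g_i'$ in place of $x_{t_i}$. At $d=1$, the frozen spaces contain all $\hat c_i\otimes f_{ij}$. Modulo these spaces, the jump vectors equal $\hat c_i\otimes g_i-\hat c_{i-1}\otimes g'_i$. So the vectors in (5) have rank $m'$ at $d=1$.

The corresponding minor is a nonzero rational function of the system coefficients. Thus (5) is solvable with $s$ switches for a generic system.

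### C. Item iii

The pencil has full row rank. By Kronecker's theorem [12, Ch. XII], its kernel has a polynomial basis $f_j(\lambda)$, with degrees $\varepsilon_j$, whose coefficient vectors are jointly independent over $\mathbb K$. For each real $c$, the $f_j(c)$ form a basis of $\ker_{\mathbb K}R(c)$.

The vector $\mathrm{col}(f_j,\lambda f_j)$ has $\varepsilon_j+2$ coefficients, and these are again jointly independent. By the Vandermonde determinant, the frozen spaces at $s+1$ distinct levels span a space of dimension $\sum_j\min(s+1,\varepsilon_j+2)$. Repeated levels give no more.

For $c\ne c'$, every element of $\mathcal V$ has the form $\hat c'\otimes f'-\hat c\otimes f$ with $R(c')f'=R(c)f=:x$. It equals $J(c,c';x)$ modulo $\mathcal F(c)+\mathcal F(c')$. So each jump can add one dimension until $\mathcal V$ is filled.

Hence (5) is solvable exactly when $s\ge1$ and $s+\sum_j\min(s+1,\varepsilon_j+2)\ge2n_u+n_y$. This is the stated inequality. ∎

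## Appendix D. Proof of Theorem 4

Let $\mathcal W^*\subseteq\mathcal V$ be the $\mathbb K$-span of all lifted runs. We first reduce the upper bounds to spanning $\mathcal W^*$, then prove the growth estimate, and finally treat Example 2.

### A. Concatenation of runs

**Lemma 2.** *Suppose that the lifts of finitely many runs span $\mathcal W^*$, and that each run starts at the level where the previous one ends. If they have $s$ switches in total, then $\mathbf s(\mathfrak B)\le s$.*

*Proof.* A polynomial row that annihilates these lifts annihilates all lifted runs. Their windows therefore span $\mathcal S_L$, and finitely many windows suffice. From each run, cut a segment that starts at rest and contains the selected windows and all switches.

Apply the segments one after another, with the $i$th input multiplied by $\gamma^i$. (See [13] for a related use of scaling.) This adds no switches. The windows inside segment $i$, divided by $\gamma^i$, converge to those of run $i$ as $\gamma\to\infty$. For large $\gamma$, the Hankel matrix thus has rank at least $\dim\mathcal S_L$. Its columns lie in $\mathcal S_L$, so the data are complete. ∎

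### B. An extended lift

Let $\psi(p)=\hat p$ if $b_0$ is constant. Otherwise, let $\psi(p)$ list all monomials of degree at most two. The *extended lift* of a run is

$$(\mu,v,z)=(\psi(p)\otimes u,\ v,\ p\otimes v).$$

The ordinary lift is a constant linear function $\Pi(\mu,v,z)$ of it. The map $\Pi$ reads $\hat p\otimes u$ from $\mu$, and it is injective on $\{\mu=0\}$. Substituting $y=v+b_0(p)u$ in (1) gives

$$v=G_0\mu+G_1v+G_2z,\tag{13}$$

where the $G_i$ are polynomial and vanish at $d=0$.

For any $c\in\mathbb R^{n_p}$, the variables $\mu$ and $\zeta=z-c\otimes v$ are free coordinates on the solutions of (13) over $\mathbb K$, and $v$ depends on them strictly causally. Denote the corresponding solution by $E_c(\mu,\zeta)$. For a subspace $Y\subseteq\mathbb R^{n_y}$, let $\mathcal E_c(Y)$ consist of the solutions with $\zeta$ in the $\mathbb K$-span of $\mathbb R^{n_p}\otimes Y$. Its dimension is $n_\mu+n_p\dim Y$, where $n_\mu$ is the length of $\mu$.

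Fix an initial level $c_0$. A *$j$-run* starts at $c_0$ and has at most $j$ switches. We define:

- $\mathcal W_j$, the $\mathbb K$-span of the extended lifts of $j$-runs;
- $h_j=\dim(\mathcal W_j\cap\{\mu=0\})$;
- $Y_j$, the real span of all values $v(k)$ in $j$-runs;
- $Y_j(c)$, the span of those values at instants with $p(k)=c$.

A rational vector lies in a $\mathbb K$-subspace exactly when all polynomial annihilators of the subspace kill it. These are linear conditions, each on finitely many samples. Membership is therefore preserved under samplewise limits and derivatives whose result is rational.

For fixed input and switching instants, every sample is polynomial in the levels. Hence $\mathcal W_j$ and $Y_j$ are the same whether the levels after $c_0$ range over a nonempty open set or over $\mathbb R^{n_p}$. The same holds for $\mathcal W^*$. We allow all real levels until Subsection D.

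**Lemma 3.** *The following hold.*

*a) For every $c$, $\mathcal W_j\subseteq\mathcal E_c(Y_j)$. If $j\ge1$, then $Y_{j-1}\subseteq Y_j(c)$, and $\mathcal W_j$ projects onto the $\mu$ coordinates.*

*b) If $v_0\in Y_j(c)$ and $\delta\in\mathbb R^{n_p}$, then $E_c(0,\delta\otimes v_0)\in\mathcal W_{j+1}$.*

*c) For $j\ge1$, $\ n_p\dim Y_{j-1}\le h_j\le n_p\dim Y_j$.*

*d) If $j\ge1$ and $h_j=n_p\dim Y_j$, then $\mathcal W_j$ contains the extended lift of every run, from any initial level.*

*Proof.* a) The first inclusion holds because $\zeta=(p-c)\otimes v$ on a run. A switch to $c$ at time $k$ does not alter $v(k)$, which gives the second. Pulses applied after a switch to $c$ produce $\mu=\psi(c)\otimes u$, and the vectors $\psi(c)$ span their space.

b) By linearity and time invariance, take a $j$-run with $v(0)=v_0$, and with $p(k)=c$ and $u(k)=0$ for $k\ge0$. Add $\epsilon\delta$ to $p(k)$ for $k\ge t$, where $t\in\{0,1\}$. This is a $(j+1)$-run. Its derivative at $\epsilon=0$ has $\mu=0$ and $\zeta=\delta\otimes\sum_{k\ge t}v(k)d^k$. Subtracting the two derivatives gives the claim.

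c) The upper bound follows from a). By b), $\mathcal W_j\cap\{\mu=0\}$ contains power series with constant terms $(0,0,\delta\otimes v_0)$, for all $c$ and all $v_0\in Y_{j-1}(c)$. These constant terms span a space of dimension $n_p\dim Y_{j-1}$. Series with independent constant terms are independent over $\mathbb K$.

d) By a) and dimension, $\mathcal W_j=\mathcal E_0(Y_j)$. So the strictly causal map $(\mu,z)\mapsto v$ produces values in $Y_j$ whenever $z$ takes values in $\mathbb R^{n_p}\otimes Y_j$. In any run, $z=p\otimes v$, and induction on $k$ gives $v(k)\in Y_j$. The extended lift therefore lies in $\mathcal E_0(Y_j)$. ∎

### C. The growth estimate

Call $j\ge1$ *terminal* if $h_j=n_p\dim Y_j$. Call $j\ge0$ *full* if $\mathcal E_c(Y_j)\subseteq\mathcal W_{j+1}$ for some $c$. By Lemma 3.a, an index $j\ge1$ is full as soon as, for some $c$,

$$E_c(0,\delta\otimes v_0)\in\mathcal W_{j+1}\quad\text{for all }\delta\in\mathbb R^{n_p},\ v_0\in Y_j.\tag{14}$$

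By Lemma 3.b, this holds if $Y_j(c)=Y_j$.

If $b_0$ is constant, then $0$ is full. Indeed, (14) holds for $j=0$ and $c=c_0$. Consider the response to a pulse $u_0$ at the level $c_0+\epsilon\delta$. Its extended lift lies in $\mathcal W_1$. The value and the derivative at $\epsilon=0$ lie in $\mathcal W_1\cap\mathcal E_{c_0}(Y_0)$. Their $\mu$ coordinates are $\hat c_0\otimes u_0$ and $\mathrm{col}(0,\delta)\otimes u_0$, and these vectors span $\mathbb K^{n_\mu}$.

Put $\phi_j=\dim Y_j+1$ if $j$ is full, and $\phi_j=\dim Y_j$ otherwise.

**Lemma 4.** *If $j\ge1$ is not terminal, then $h_j\ge n_p\phi_{j-1}$ and $\phi_j\ge\phi_{j-1}+2$.*

*Proof.* Let $Q=Y_j/Y_{j-1}$ and $Q(c)=Y_j(c)/Y_{j-1}$. Lemma 3.c gives $Q\ne0$. We first show:

$(**)$ *For each nonzero functional $\theta$ on $Q$, we have $\theta Q(c)\ne0$ for generic $c$.*

Some $j$-run has $\theta v(k)\ne0$. Since $v(k)\notin Y_{j-1}$, all $j$ switches occur before $k$. Hence $p(k)$ is the last level, and $\theta v(k)$ is a nonzero polynomial in that level. This proves $(**)$.

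*Case 1: $j-1$ is not full.* The bound on $h_j$ is Lemma 3.c. If $\dim Q\ge2$, the bound on $\phi_j$ is clear. If $\dim Q=1$, then $(**)$ gives $Y_j(c)=Y_j$ for some $c$. So $j$ is full, and the bound holds again.

*Case 2: $j-1$ is full, at the point $\bar c$.* Now

$$\mathcal E_{\bar c}(Y_{j-1})\subseteq\mathcal W_j\subseteq\mathcal E_{\bar c}(Y_j).$$

The coordinate $\zeta$ identifies the quotient of the outer spaces with the $\mathbb K$-span of $\mathbb R^{n_p}\otimes Q$. Let $\mathcal T$ be the image of $\mathcal W_j$ in this quotient. Then $h_j=n_p\dim Y_{j-1}+\dim\mathcal T$.

A $j$-run with last level $c$ has image $(c-\bar c)\otimes\bar v$, where $\bar v=v\bmod Y_{j-1}$ takes values in $Q(c)$. Applying $I\otimes\theta$ and using $(**)$ gives $\dim\mathcal T\ge n_p$. This is the bound on $h_j$.

Since $j$ is not terminal, $\mathcal T$ is a proper subspace, and so $\dim Q\ge2$. If $\dim Q\ge3$, we are done. It remains to show that $j$ is full when $\dim Q=2$. This is clear if some $Q(c)$ equals $Q$, so assume $\dim Q(c)\le1$ for all $c$.

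Then $\mathcal T$ contains every real subspace $(c-\bar c)\otimes Q(c)$. Because $\mathcal T$ is proper, there is a nonzero real bilinear form $\Lambda$ with $\Lambda(c-\bar c,Q(c))=0$ for all $c$. On a nonempty Zariski-open set $\Omega$, both $Q(c)$ and $\Lambda(c-\bar c,\cdot)$ are nonzero. There,

$$Q(c)=\ker\Lambda(c-\bar c,\cdot).$$

Fix $c\in\Omega$ and put $c_\epsilon=\bar c+\epsilon(c-\bar c)$. For all but finitely many $\epsilon$, we have $c_\epsilon\in\Omega$, and hence $Y_j(c_\epsilon)=Y_j(c)$. Apply Lemma 3.b at $c_\epsilon$ and let $\epsilon\to0$. This gives $E_{\bar c}(0,\delta\otimes v_0)\in\mathcal W_{j+1}$ for all $v_0\in Y_j(c)$.

By $(**)$, the spaces $Y_j(c)$ with $c\in\Omega$ span $Y_j$. So (14) holds at $\bar c$, and $j$ is full. ∎

Lemma 3.a and the properties of $\Pi$ give $\dim\Pi\mathcal W_j\ge(n_p+1)n_u+h_j$ for $j\ge1$. If some index in $[1,j]$ is terminal, Lemma 3.d applies. Otherwise, Lemma 4 applies at each of these indices. Hence

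$$\Pi\mathcal W_j=\mathcal W^*\qquad\text{or}\qquad\dim\Pi\mathcal W_j\ge(n_p+1)n_u+n_p(\phi_0+2j-2).\tag{15}$$

### D. The upper bounds

Suppose first that $Y_0=0$ for every $c_0$. Then $b(c)=a(c)b_0(c)$ identically, so $v=0$ in all runs. The space $\mathcal W^*$ is spanned by frozen pulse responses. Those at $n_p+1$ affinely independent levels span $(n_p+1)n_u$ dimensions, which is all of $\mathcal W^*$ if $b_0$ is constant. Otherwise, at most $n_pn_y$ further levels are needed. Lemma 2 gives $\mathbf s(\mathfrak B)\le n_p$ and $\mathbf s(\mathfrak B)\le n_p(n_y+1)$, respectively. Both are within the claimed bounds.

In the remaining case, use only levels from a nonempty open subset of $\mathbb P$ on which $Y_0\ne0$. At any such initial level, $\phi_0\ge1$, and $\phi_0\ge2$ if $b_0$ is constant.

Visit affinely independent levels $c^0,\dots,c^{n_p}$ in order. At each, take the $n_u$ frozen pulse responses. Pass from $c^{\nu-1}$ to $c^\nu$ by a run with one switch, at a time $t$ with $v(t)\ne0$, and with zero input from $t$ on.

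In the basis $\hat c^0,\dots,\hat c^{n_p}$, the last nonzero block of this run is block $\nu$. That block has zero input and nonzero output, so it lies outside $\ker_{\mathbb K}R(c^\nu)$. By block triangularity, we obtain $(n_p+1)n_u+n_p$ independent lifts, using $n_p$ switches.

Now suppose that the current span is not $\mathcal W^*$ and has dimension $(n_p+1)n_u+i$. Then $n_p\le i<n_pn_y$. Put $\tau=\lfloor i/n_p\rfloor+1$, and let $j=\lceil\tau/2\rceil$ if $b_0$ is constant and $j=\lceil(\tau+1)/2\rceil$ otherwise. In both cases, $n_p(\phi_0+2j-2)\ge n_p\tau>i$.

Apply (15) with the current level as $c_0$. It shows that some $j$-run with admissible levels has its lift outside the current span. Append this run and repeat.

Each $\tau\in[2,n_y]$ occurs at most $n_p$ times. For constant $b_0$, the total number of switches is at most

$$n_p\sum_{\tau=1}^{n_y}\lceil\tau/2\rceil=n_p\lfloor(n_y+1)^2/4\rfloor .$$

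In general, it is at most $n_p\sum_{\tau=1}^{n_y}\lceil(\tau+1)/2\rceil\le n_p\lfloor(n_y+2)^2/4\rfloor$. Lemma 2 completes the proof of both bounds.

### E. Sharpness of (7)

Consider the system (8). Its matrix $a(c)$ is triangular with unit diagonal, so $\mathfrak B'$ is controllable. Apply a pulse to $u_1$ at time $0$, and change $p_1$ at each of the next $n_y$ instants. Then $y(i)$ is a nonzero multiple of the $i$th unit vector, for $1\le i\le n_y$.

Hence $Y_j=\mathbb R^{n_y}$ for large $j$, and Lemma 3.c gives $\mathcal W^*=\mathcal V$. By Lemma 1, the system is excitable.

For $1\le\nu\le n_p$ and $1\le i\le n_y$, define the following LTI functions of the lift:

$$\sigma_{\nu,i}=\begin{cases}(p_\nu y_i)-d\,(p_\nu y_{i-1}),&i\text{ odd},\\ (p_\nu y_i),&i\text{ even}.\end{cases}$$

The components $p_\nu y_i$, $0\le i\le n_y$, are free in $\mathfrak B'$, and the transformation is triangular with unit diagonal. So the $\sigma_{\nu,i}$ are jointly free in $\mathfrak B'$.

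Let $N_j$ be the number of pairs $(\nu,i)$ with $\lceil i/2\rceil\ge j$. Each $\sigma_{\nu,i}$ can be evaluated at the last $L-1$ instants of a window. By freeness, (3) requires at least $N_j(L-1)$ data windows on which one of these $N_j$ signals is nonzero.

On actual trajectories, $\sigma_{\nu,i}(k)=\Delta p_\nu(k)\,y_{i-1}(k-1)$ for odd $i$. Together with (9), this shows that $\sigma_{\nu,i}(k)\ne0$ requires $\lceil i/2\rceil$ switches spaced two samples apart, the last at $k$ or $k-1$. For $k>n_y$, all of them lie inside the record.

Split the $s$ switches of the record into maximal *clusters* with consecutive gaps at most two. Let $C_j$ be the number of clusters with at least $j$ switches. The instants served by one cluster lie in an interval of length at most $2s$, which meets at most $L+2s$ windows. At most $n_y$ windows contain an instant $k\le n_y$. Therefore (3) implies

$$N_j(L-1)\le C_j(L+2s)+n_y\qquad\text{for all }j\ge1.$$

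Let $s$ be at most the right side of (7), and let $L$ be sufficiently large. Since $C_j$ and $N_j$ are integers, $C_j\ge N_j$ for all $j$. It follows that

$$s=\sum_{j\ge1}C_j\ge\sum_{j\ge1}N_j=n_p\sum_{i=1}^{n_y}\lceil i/2\rceil=n_p\left\lfloor\frac{(n_y+1)^2}{4}\right\rfloor .$$

Thus (8) attains (7). ∎
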